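# Permutation-Based SGD: Can Ordering Remove the Condition Number?

Claude

*Autonomous unpublished manuscript*

## Abstract

Carefully chosen permutations are known to improve how the error of SGD decays with the number of epochs. Can they also improve its dependence on the condition number $\kappa$? We show that for least squares they can, and that the step size $\alpha$ decides by how much.

We first consider Gaussian linear regression with arbitrary covariance and noise, and $n\ge \mathrm{poly}(d)\log\kappa$ samples. There is a permutation for which one epoch of plain constant-step SGD shrinks both the initial error and the effect of the noise by $\exp(-n/\mathrm{poly}(d))$. This rate does not involve $\kappa$, while random reshuffling at the same step size needs on the order of $\kappa/n$ epochs. Next, we show that such a speedup requires $\alpha>2/L$. Finally, for consistent systems with unit rows and $\alpha$ just below $2/L$, we show that ordering alone reduces $\kappa$ to $\sqrt\kappa$. For well-spread rows, $\widetilde O(\sqrt{\kappa/n})$ epochs suffice, which is the rate of Nesterov-accelerated methods.

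## 1 Introduction

We study the finite sum problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12(\langle a_i,x\rangle-b_i)^2. \tag{1}$$

In each epoch, permutation-based SGD picks a permutation of $[n]$ and applies the updates

$$x\leftarrow x-\alpha\nabla f_i(x) \tag{2}$$

in that order. Throughout, the step size is one constant, the output is the last iterate, and there is no momentum or preconditioning.

Rajput, Lee and Papailiopoulos (2022) asked how fast this method can be when the permutations are chosen optimally, at any computational cost. In one dimension they obtained exponential convergence in the number of epochs $K$, with exponent of order $K/\kappa^2$ for quadratics. They also introduced FlipFlop, which reverses the permutation in every other epoch. They left the dependence on $\kappa$ open, and noted that their FlipFlop guarantees need $K\gg\kappa$, a range in which gradient descent is already the better method.

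This suggests that ordering can only cancel gradient noise, and that ill-conditioning has to be treated by changing the update. We show that this is false.

**Our Contributions:** We identify three regimes of the step size (Table 1).

- **Above $2/L$, ordering can remove the condition number** (Theorem 1). For Gaussian regression, a single permutation gives an error exponentially small in $n$ after one epoch, for every initialization.
- **Away from $2/L$ on the lower side, no ordering improves on linear dependence on $\kappa$** (Theorem 2). Up to $2/L$, none improves on $\sqrt\kappa$.
- **Just below $2/L$, ordering attains $\sqrt\kappa$** on every consistent system with unit rows (Theorem 3). Random Reshuffle and FlipFlop attain it on none.

| Step size and rows | Random Reshuffle | Best permutations |
|---|---|---|
| $\alpha\le1.9/L$, any rows | $\Omega(\kappa/n)$ | $\Omega(\kappa/n)$ |
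| best $\alpha\le2/L$, unit rows | $\Omega(\kappa/n)$ | $\Omega(\sqrt\kappa/n)$ and $\widetilde O(\sqrt{d\kappa})$ |
| best $\alpha\le2/L$, spread unit rows, $\kappa\ge n$ | $\Omega(\kappa/n)$ | $\widetilde O(\sqrt{\kappa/n})$, tight for $n\asymp d$ |
| $\alpha>2/L$ and Gaussian rows as in Theorem 1 | $\Omega(\bar\kappa/n)$ | $1$ |

*Table 1: Epochs needed to halve the error on a consistent system, from the worst initialization. Here $\bar\kappa$ is the population version of $\kappa$.*

These results concern the power of permutations. The good orders are built with full access to the problem, and we do not propose them as practical solvers.

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The iterate after $K$ epochs is $x_K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Related Work

Safran and Shamir (2021) showed that, in the worst case, random shuffling beats with-replacement SGD only after about $\kappa$ epochs. Lu, Guo and De Sa (2022) introduced GraB, which improves the dependence on $n$ by balancing gradients. Its guarantee also needs about $\kappa$ epochs. Cha, Lee and Yun (2023) proved worst-case lower bounds of order $1/(nK)^2$ for arbitrary permutations, so a result like Theorem 1 requires assumptions on the data.

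For unit rows, (2) is the relaxed Kaczmarz method, which is equivalent to successive over-relaxation (SOR). Independent sampling needs $O(\kappa)$ steps (Strohmer and Vershynin, 2009). Oswald and Zhou (2017) analyzed random orders and well-chosen fixed orders, with bounds linear in the condition number. Li and Sun (2026) showed that randomly permuted coordinate descent matches independent sampling.

Young (1954) obtained a square-root speedup for SOR on consistently ordered matrices. For general matrices, momentum gives $\widetilde O(\sqrt{n\kappa})$ steps (Lee and Sidford, 2013; Liu and Wright, 2016). Schedules with occasional long steps also accelerate gradient descent (Altschuler and Parrilo, 2025). In our setting the step size never changes, and every component must be used once per epoch.

Our proofs borrow three ideas.

- Following the minimizer backwards in time and then using contraction comes from Theorem 1 of Rajput et al. (2022).
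- The auxiliary process in Theorem 3 adapts event-chain and bouncy particle samplers (Michel, Kapfer and Krauth, 2014; Bouchard-Côté, Vollmer and Doucet, 2018) and lifted Markov chains (Turitsyn, Chertkov and Vucelja, 2011).
- Lemma 2 is a greedy, over-relaxed analogue of the Moreau envelope inequality of Li and Sun (2026).

## 3 Preliminaries

Let $H=\frac1n\sum_i a_ia_i^\top$, $\mu=\lambda_{\min}(H)>0$, $L=\max_i\|a_i\|^2$ and $\kappa=L/\mu$. Let $x^*$ minimize (1), and put $\eta_i=b_i-\langle a_i,x^*\rangle$. A step on component $i$ changes the error $y=x-x^*$ by

$$y\mapsto B_iy+\alpha\eta_ia_i,\qquad B_i=I-\alpha a_ia_i^\top .$$

With $\omega_i=\alpha\|a_i\|^2$, we have

$$\|B_iy\|^2=\|y\|^2+\alpha(\omega_i-2)\langle a_i,y\rangle^2. \tag{3}$$

When $\omega_i=2$, the matrix $B_i$ is a reflection. Each theorem uses some of the following assumptions.

**Assumption 1 (Gaussian regression).** The rows $a_i\sim N(0,\Sigma)$ are independent, with $\Sigma\succ0$. The labels are $b_i=\langle a_i,x^\circ\rangle+\nu\zeta_i$, where $\nu\ge0$ and the $\zeta_i\sim N(0,1)$ are independent of each other and of the rows. We write $\bar\kappa=\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$.

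**Assumption 2 (Consistency).** $\eta_i=0$ for all $i$.

**Assumption 3 (Unit rows).** $\|a_i\|=1$ for all $i$.

**Assumption 4 ($s$-spread rows).** At least half of all subsets $T\subseteq[n]$ satisfy

$$\sum_{i\in T}|\langle a_i,v\rangle|\ge s\sqrt n\,\Big(\sum_{i=1}^n\langle a_i,v\rangle^2\Big)^{1/2}\qquad\text{for all }v.$$

Note that $\kappa\ge d$, $\bar\kappa\ge d$ and $s\le1$. The main text gives proof sketches, and the appendices give full proofs.

## 4 Convergence Without the Condition Number

**Theorem 1.** *Let Assumption 1 hold with $n\ge Cd^8\log(2\bar\kappa)$, and set*

$$\alpha=\frac{2}{\operatorname{tr}\Sigma+3\|\Sigma\|},\qquad \rho=\exp(-cn/d^6).$$

*With probability at least $0.9$ over the data, both of the following hold.*

*(a) There is a permutation which, used in every epoch, gives for all $x_0$ and all $K\ge1$*

$$\|x_K-x^*\|\le\rho^K\|x_0-x^*\|+\rho\,\frac{\nu}{\sqrt{\operatorname{tr}\Sigma}} .$$

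*(b) For all $K$ and $R>0$, there is an $x_0$ with $\|x_0-x^*\|=R$ from which Random Reshuffle has*

$$\mathbb E\|x_K-x^*\|\ge(1-20nK/\bar\kappa)R .$$

The condition number may be exponentially large in $n/d^8$. Random Reshuffle then needs exponentially many epochs to halve the error, while the best order needs one. The step size is an ordinary one, in that SGD on fresh samples is stable in mean square at this $\alpha$ (see (4)). It exceeds $2/L$ because some rows are longer than average.

The theorem has limits. The noise term is exponentially small in $n$ but does not decrease with $K$. Iterates inside an epoch can be very large. We have not optimized the powers of $d$.

**Proof sketch.** We build the epoch from its end. The last $t$ steps form an affine map $y\mapsto G_t(y-p_t)$, and we want $G_t$ to be tiny while $p_t$ stays moderate.

We treat the rows of $G_t$ one at a time. A row $y$ is hard to shrink when it lies along small eigenvalues of $\Sigma$, that is, when $\|\Sigma^{-1/2}y\|\gg\|y\|$. So we first enlarge it, using indices with $\omega_i>2$. After $\mathrm{poly}(d)\log\bar\kappa$ steps the ratio of these two norms is $O(d)$.

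We then use indices with $\omega_i$ slightly below $2$, chosen so that the ratio stays $O(d)$. The row now shrinks at rate $1/\mathrm{poly}(d)$ for as long as we wish. These steps enlarge no other row, so the earlier expansion is a one-time cost. The signs of the label noise give an independent choice, which we use to control $p_t$.

## 5 Lower Bounds for Step Sizes up to $2/L$

The proof above uses steps that increase the error. The next theorem shows, on every instance, that such steps are necessary.

**Theorem 2.** *Let Assumption 2 hold, and let $x_0-x^*$ be a unit eigenvector of $H$ with eigenvalue $\mu$.*

*(a) If $\alpha\le(2-\varepsilon)/L$ with $\varepsilon>0$, every sequence of permutations has $\|x_K-x^*\|\ge1-\sqrt{2nK/(\varepsilon\kappa)}$.*

*(b) If $\alpha\le2/L$, every sequence of permutations has $\|x_K-x^*\|\ge1-2nK/\sqrt\kappa$. If moreover the rows are unit vectors, and any $k$ of them have Gram matrix $\succeq I/4$, then*

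$$\|x_K-x^*\|\ge1-4K\sqrt{\lceil n/k\rceil\, n/\kappa}.$$

*(c) If $\alpha\le2/L$, Random Reshuffle has $\mathbb E\|x_K-x^*\|\ge1-36nK/\kappa$. For even $K$, the same holds for FlipFlop combined with Random Reshuffle or Single Shuffle.*

**Proof sketch.** For (a), the initialization nearly minimizes all the components, so the steps cannot move far from it. For (b), the rows have total squared component $n\mu$ along the initial error, which limits the speed in that direction. For (c), a random order makes most of this motion cancel.

## 6 Steering Permutations for Accelerated Convergence

Theorem 2 leaves room for a square-root speedup when $\alpha$ is close to $2/L$. We now show that it is attained.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and choose $\alpha$ and $\Lambda$ in either of the following ways.*

*(a) If Assumption 4 holds and $\kappa\ge n$, take $\alpha=2-\sqrt{n/\kappa}$ and $\Lambda=Cs^{-2}\sqrt{\kappa/n}\,\log^3(2\kappa)$.*

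*(b) With no further assumption, take $\alpha=2-\sqrt{d/\kappa}$ and $\Lambda=C\sqrt{d\kappa}\,\log^2(2\kappa)$.*

*Then for every $x_0$ there is a sequence of permutations such that, for all $K$,*

$$\|x_K-x^*\|^2\le e^{1-K/\Lambda}\|x_0-x^*\|^2 .$$

*There is also a sequence depending only on the rows that works for all $x_0$ and all consistent labels, with the factor $d\,e^{1-K/(d\Lambda)}$ instead.*

For constant $s$, part (a) gives $\widetilde O(\sqrt{n\kappa})$ steps, the rate of accelerated Kaczmarz. Part (b) has the optimal exponent of $\kappa$ on every instance. We do not claim that its dependence on $d$ is optimal.

**An example, and tightness of (a).** Let $a_i=Dz_i$, where the $z_i$ are independent and uniform on $\{\pm1\}^d$, and $D$ is any positive diagonal matrix with $\|D\|=1$.

For a uniformly random $T$ and a unit vector $v$, Khintchine's inequality gives $\mathbb E\sum_{i\in T}|\langle z_i,v\rangle|\ge n/\sqrt8$. By symmetrization and contraction, the expected largest deviation over $v$ is at most $4\sqrt{nd}$. For $n\ge Cd$ we also have $\frac12I\preceq\frac1n\sum_i z_iz_i^\top\preceq2I$ with high probability. So Assumption 4 holds with probability at least $0.9$, with an absolute constant $s$, whatever the condition number.

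Now take $n=\lceil Cd\rceil$ with $d$ large, and let $D$ have $d-1$ equal entries and one small entry. The restricted isometry property of sign matrices (Baraniuk et al., 2008) gives the Gram condition of Theorem 2(b) with $k\ge cn$. Every sequence of permutations then needs $\Omega(\sqrt{\kappa/n})$ epochs. Step sizes above $2$ cannot help, by (3).

**Proof sketch.** At $\alpha=2$ every step is a reflection. We pass an auxiliary Gaussian vector $\Xi$ through the same reflections as the error $Y$. We also push $\Xi$ at constant speed along a slowly converging component $U$ of the error.

The indices are chosen at random, with rates depending on $\Xi$, so that $\Xi$ remains exactly standard Gaussian despite the push. Reflections preserve inner products, so $\langle Y,\Xi\rangle$ grows at rate $\langle Y,U\rangle$. This inner product is bounded, and hence $Y$ must leave the direction $U$ quickly. Quick motion requires large residuals, and for $\alpha$ slightly below $2$ these reduce the error by (3).

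Sometimes an epoch must end before all its indices have been used. We then place the unused indices at its end, and again in reverse at the start of the next epoch. As reflections, the two copies cancel.

## 7 Conclusion and Future Work

The order of the data can change the dependence of plain SGD on the condition number from linear to square-root. With a larger step size it can remove the condition number from the rate altogether.

Three questions remain. Can Theorem 3(a) be proved without Assumption 4? Can the noise term in Theorem 1 be made to decay exponentially in $nK$? Can an inexpensive online rule recover part of these speedups?

## A Proof of Theorem 1

Rescaling the rows and labels, we may assume $\operatorname{tr}\Sigma=1$. Write $a_i=\Sigma^{1/2}z_i$, and define

$$\hat\Sigma=\Sigma/\|\Sigma\|,\qquad q(z)=z^\top\hat\Sigma z-\operatorname{tr}\hat\Sigma,\qquad \delta=\alpha\|\Sigma\| .$$

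Then $\frac12\le\alpha\le2$, $\frac1{2\sqrt d}\le\delta\le\frac12$, and $\omega_i=2+\delta(q(z_i)-3)$. Put $M_i=(3-q(z_i))z_iz_i^\top$. Equation (3) and Gaussian moment computations give

$$\|B_iy\|^2=\|y\|^2-\alpha\delta\,y^\top\Sigma^{1/2}M_i\Sigma^{1/2}y,\qquad \mathbb EM_i=3I-2\hat\Sigma\succeq I,\qquad \mathbb E\|M_i\|^2\le Cd^2. \tag{4}$$

The proof of (a) has three parts. We show that suitable indices are always available, use them to build the end of the epoch, and then order the remaining indices.

### A.1 Suitable indices are always available

A *frame* is a triple of unit vectors $(e,e',e'')$ with $\langle e,e'\rangle\ge0$. Given a frame and $\gamma\in(0,1)$, let $\mathcal K$ be the convex set of all $z$ with

$$\gamma\le\langle z,e\rangle\le\tfrac1\gamma,\quad \langle z,e'\rangle\ge\gamma,\quad |\langle z,e''\rangle|\le\tfrac1\gamma,\quad \|z\|\le\tfrac{\sqrt d}\gamma,\quad \|\hat\Sigma z\|\le\tfrac1\gamma .$$

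**Lemma 1.** *There is an absolute constant $\gamma$ such that, for every frame and every interval $\mathcal I\subseteq[2,4]$, a standard Gaussian $z$ satisfies $\mathbb P(z\in\mathcal K,\ q(z)\in\mathcal I)\ge c|\mathcal I|$.*

The lemma is proved in A.5. Let $\varepsilon=\varepsilon_0/d^2\le\delta$, where $\varepsilon_0$ is a small absolute constant chosen below. Consider the indices with

$$z_i\in\mathcal K,\qquad 1\le|\zeta_i|\le2,\qquad \zeta_i\langle z_i,e''\rangle\ge0 .$$

We call such an index

- *contracting* if $2-\omega_i\in[\varepsilon/2,\varepsilon]$;
- *expanding* if $\omega_i-2\in[\delta/2,\delta]$ and $|\langle z_i,e''\rangle|\ge\gamma'$.

By Lemma 1 and the independence of $\zeta_i$, an index is contracting with probability at least $c\varepsilon$. If $\gamma'$ is a small enough absolute constant, it is expanding with probability at least $c$.

As the frame varies, these events are Boolean combinations of boundedly many halfspaces and fixed sets, so they have VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). This is much smaller than $\varepsilon$.

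With probability at least $0.92$, all of the following hold.

1. Every frame has at least $c\varepsilon n$ indices of each kind.
2. $\frac1n\sum_iM_i\succeq\frac34I$ and $\frac1n\sum_i\|M_i\|^2\le Cd^2$.
3. $\sum_i\|a_i\|^2\le100n$ and $\sum_i\eta_i^2\le\nu^2\sum_i\zeta_i^2\le100n\nu^2$.
4. $\|\Sigma^{1/2}(x^*-x^\circ)\|\le C\nu\sqrt{d/n}$.

Items 2 and 3 follow from the Chebyshev and Markov inequalities. Item 4 follows in the same way from $\Sigma^{1/2}(x^*-x^\circ)=\nu(\sum_i z_iz_i^\top)^{-1}\sum_i\zeta_iz_i$. We fix data with these properties.

By item 4, an index of either kind has $|\eta_i-\nu\zeta_i|\le C\nu d/\sqrt n\le\nu/2$. Hence

$$\nu/2\le|\eta_i|\le3\nu,\qquad \eta_i\langle z_i,e''\rangle\ge0,\qquad \tfrac32\le\omega_i\le\tfrac52. \tag{5}$$

### A.2 The end of the epoch

Let $i_t$ be the $t$-th index from the end of the epoch. The last $t$ steps map an error $y$ to $G_ty+v_t$, where $G_0=I$, $v_0=0$ and

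$$G_t=G_{t-1}B_{i_t},\qquad v_t=v_{t-1}+\alpha\eta_{i_t}G_{t-1}a_{i_t}. \tag{6}$$

Each row of $G_t$, viewed as a vector, evolves by $y\mapsto B_{i_t}y$. The matrices selected in this subsection are invertible by (5). So we can define $p_t=-G_t^{-1}v_t$, which satisfies $p_0=0$ and

$$p_t=B_{i_t}^{-1}(p_{t-1}-\alpha\eta_{i_t}a_{i_t}).$$

We run $d$ rounds, and in round $j$ we let $y$ be the current $j$-th row. For a reference vector $\bar y$ with $\|\bar y\|\le\|y\|$, put

$$E=\|y\|^2,\qquad \theta=\|\Sigma^{1/2}y\|,\qquad W=\|\Sigma^{-1/2}(y-\bar y)\| .$$

Then $E/\bar\kappa\le\theta^2\le E$ and $\theta W\ge\langle y,y-\bar y\rangle\ge0$.

Let $e,e',e''$ be the directions of $\Sigma^{1/2}y$, $\Sigma^{-1/2}(y-\bar y)$ and $\Sigma^{1/2}p$. If the second vector is zero take $e'=e$, and if the third is zero take $e''=e$. This is a frame. At each step we select an unused index of a specified kind for the current frame.

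Denote updated values by a superscript $+$. We have

$$(W^+)^2=W^2-2\alpha\theta W\langle z,e\rangle\langle z,e'\rangle+\alpha^2\theta^2\langle z,e\rangle^2\|z\|^2 .$$

With $c_0=\gamma^2/2$ and $C_0=4/\gamma^4$, this and (3) give

$$(W^+)^2\le W^2-c_0\theta W+C_0d\theta^2,\qquad c_0\theta^2\le\frac{E^+-E}{\omega-2}\le C_0\theta^2. \tag{7}$$

Each round has two stages.

**Expansion stage.** Let $\bar y$ be the value of $y$ at the start of the round. By homogeneity we may take $\|\bar y\|=1$. Select expanding indices until $E\ge\bar\kappa$. Consider

$$\Psi=E-1-\frac{c_0\delta}{4C_0d}W^2,$$

which starts at $0$. While $\Psi\ge0$, we have $E\ge1$ and $\theta W\ge(E-1)/2\ge\Psi/2$. So (7) gives

$$\Psi^+-\Psi\ge\frac{c_0\delta}4\theta^2+\frac{c_0^2\delta}{4C_0d}\theta W\ge\frac{c\delta}d\Big(\Psi+\frac1{\bar\kappa}\Big).$$

Thus $\Psi$ stays nonnegative and $\Psi+1/\bar\kappa$ grows geometrically. Since $\Psi\le E$, the stage lasts at most $C(d/\delta)\log(2\bar\kappa)$ steps. At its end, $\Psi\ge0$ and $E\ge\bar\kappa$ give

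$$\|\Sigma^{-1/2}y\|^2\le2W^2+2\bar\kappa\le C_1^2d^2E,\qquad C_1:=8C_0/c_0 .$$

**Contraction stage.** Now set $\bar y=0$. If $\|\Sigma^{1/2}p\|\le\gamma\nu/\varepsilon$, select a contracting index. Otherwise select an expanding index, and call this step a *correction*. The stage ends after $N_0=\lfloor c_1\varepsilon n/d\rfloor$ contracting steps, where $c_1$ is a small constant.

We claim that $\Delta:=W^2-C_1^2d^2E$ stays nonpositive. Choose $\varepsilon_0$ so that $C_1^2d\varepsilon\le1$. For both kinds of index, (7) gives

$$\Delta^+\le\Delta-c_0\theta W+2C_0d\theta^2 .$$

If $W\ge C_1d\theta/4$, then $\Delta^+\le\Delta$. Otherwise, using $\theta^2\le E$,

$$\Delta^+\le\big(\tfrac1{16}C_1^2d^2+2C_0d-C_1^2d^2\big)E\le0 .$$

This proves the claim. It follows that $\Phi:=E+\frac{c_0\varepsilon}{2C_0d}W^2$ lies in $[E,2E]$. By (7) and $\theta W\ge E$,

$$\Phi^+\le(1-c\varepsilon/d)\,\Phi\ \text{ at a contracting step},\qquad \Phi^+\le(1+C\delta)\,\Phi\ \text{ at a correction}. \tag{8}$$

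**Corrections are rare.** If $\nu=0$, then $p$ stays zero and there are no corrections. Suppose $\nu>0$, and write $r=\langle a,p\rangle$ for the selected row $a$. Only the component of $p$ along $a$ changes, which gives

$$\|p^+\|^2-\|p\|^2=\frac{\alpha}{(\omega-1)^2}\big[(2-\omega)r^2-2\eta r+\omega\eta^2\big].$$

By (5), $2\eta r\ge\nu|r|$. At a contracting step $|r|\le\nu/\varepsilon$, so $(2-\omega)r^2\le\nu|r|$. At an expanding step $2-\omega<0$. Hence every step increases $\|p\|^2$ by at most $C\nu^2$.

At a correction $|r|\ge\gamma\gamma'\nu/\varepsilon$, so the increase is at most $C\nu^2-c\delta\nu^2/\varepsilon^2$. Since $\|p\|^2\ge0$, after $t$ steps we have

$$\|p_t\|^2\le C\nu^2t,\qquad \#\{\text{corrections}\}\le C\varepsilon^2t/\delta\le t/3. \tag{9}$$

**Outcome of the rounds.** The expansion stages take at most $Cd^{5/2}\log(2\bar\kappa)\le dN_0$ steps in total. By (9), the number of steps taken therefore never exceeds $3dN_0$. For small $c_1$, item 1 shows that an unused index of the required kind always exists. Let $N\le3dN_0$ be the final number of steps.

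Outside its own contraction stage, a row is not enlarged by a contracting step, and is enlarged by a factor of at most $1+\delta$ by an expanding step. Together with (8) and (9), this gives

$$\|G_N\|^2\le2d\exp\Big(-\frac{c\varepsilon N_0}d+Cd^2\log(2\bar\kappa)+C\varepsilon^2dN_0\Big).$$

The last term in the exponent equals $C\varepsilon_0\cdot\varepsilon N_0/d$, so it is absorbed by the first when $\varepsilon_0$ is small. Also $\varepsilon N_0/d\ge cn/d^6$. By the assumption on $n$,

$$\|G_N\|\le\exp(-cn/d^6). \tag{10}$$

### A.3 The rest of the epoch

Each selected index has $\|M_i\|\le d/\gamma^2$, and $N\le3c_1\varepsilon n$. By item 2, the average of $M_i$ over the unused indices is therefore $\succeq I/2$.

Select these indices in uniformly random order, and let $\bar M_t$ be the average of $M_i$ over those still unused after step $t$. This is a martingale. When $k$ indices remain, $\mathbb E\|\bar M_t-\bar M_N\|^2\le Cd^2/k$. By Doob's inequality there is $k_0=O(d^2)$ such that, with probability at least $3/4$, $\bar M_t\succeq0$ for all $t\le n-k_0$.

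By (4), $\|G_t\|^2$ is a nonnegative supermartingale when stopped at the first $t$ with $\bar M_t\not\succeq0$. The stopped process exceeds $4\|G_N\|^2$ with probability at most $1/4$. So some order has $\|G_t\|\le2\|G_N\|$ for $N\le t\le n-k_0$, and we fix it.

By item 3, each of the last $k_0$ factors has operator norm at most $200n$. Using (6), (9) and item 3,

$$\max_{t\ge N}\|G_t\|\le2(200n)^{k_0}\|G_N\|,\qquad \|v_n\|\le Cn\nu\max_{t\ge N}\|G_t\| .$$

Since $\bar\kappa\ge d$, the assumption on $n$ makes $d^2\log n$ an arbitrarily small multiple of $n/d^6$. After decreasing $c$, (10) gives $\|G_n\|\le\rho/2$ and $\|v_n\|\le\rho\nu/2$. Iterating the epoch map $y\mapsto G_ny+v_n$ proves (a).

### A.4 Random Reshuffle

Let $P$ be the average, over all permutations, of the product of the $B_i$ in one epoch. Reversing a permutation transposes the product, so $P$ is symmetric.

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda=1/\bar\kappa$. Put $y_t=B_t\cdots B_1u$ and $Z_t=\langle u,y_t\rangle$, and take expectations over the data. Then $Z_{t+1}-(1-\alpha\lambda)Z_t$ is a martingale difference with conditional variance at most $3\alpha^2\lambda\,y_t^\top\Sigma y_t$. In particular $\mathbb EZ_n=(1-\alpha\lambda)^n$. By (4),

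$$\alpha\delta\sum_{t<n}\mathbb E\,y_t^\top\Sigma y_t\le1-\mathbb E\|y_n\|^2\le1-(1-\alpha\lambda)^{2n}\le2n\alpha\lambda .$$

Hence $\operatorname{Var}Z_n\le6n\alpha^2\lambda^2/\delta\le(n\alpha\lambda)^2$, and $\mathbb E(1-Z_n)^2\le8(n/\bar\kappa)^2$.

By exchangeability and Jensen's inequality, the same bound holds for $\mathbb E(1-u^\top Pu)^2$. So with probability at least $0.98$, $P$ has a unit eigenvector $v$ with eigenvalue at least $1-20n/\bar\kappa$.

Given the data, the expected error of Random Reshuffle after $K$ epochs is an affine function of the initial error, with linear part $P^K$. One of the two points $x^*\pm Rv$ therefore satisfies (b). ∎

### A.5 Proof of Lemma 1

Let $\mathcal A=\{\langle z,e\rangle>0,\ \langle z,e'\rangle>0\}$, so that $\mathbb P(\mathcal A)\ge1/4$. We first show that, inside $\mathcal A$, both $q\le2$ and $q\ge4$ have probability bounded below.

Since $\mathbb Eq=0$ and $\operatorname{Var}q=2$, Cantelli's inequality gives $\mathbb P(q>2)\le1/3$. The function $q$ is even and $\mathcal A$ is disjoint from $-\mathcal A$. Hence $\mathbb P(\mathcal A,\ q\le2)\ge\frac14-\frac16=\frac1{12}$.

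For the other event, let $\mathbb Q=N(20f,\ I+4\hat\Sigma)$, where $f=(e+e')/\|e+e'\|$. Under the centered version of $\mathbb Q$, the variable $X=q-4$ is a weighted sum of independent centered $\chi_1^2$ variables. Thus $\mathbb EX^4\le15(\mathbb EX^2)^2$, and $X>0$ with probability at least $(\mathbb EX^2)^2/(4\mathbb EX^4)\ge1/60$.

By Anderson's inequality, shifting the mean cannot increase the Gaussian measure of a centered ellipsoid. So $\mathbb Q(q\ge4)\ge1/60$. Under $\mathbb Q$, both $\langle z,e\rangle$ and $\langle z,e'\rangle$ have mean at least $20/\sqrt2$ and variance at most $5$. It follows that $\mathcal E=\mathcal A\cap\{q\ge4\}$ has $\mathbb Q(\mathcal E)\ge1/100$.

We have $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le204$. The inequality $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$ then gives $\mathbb P(\mathcal E)\ge c$.

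As $\gamma\to0$, $\mathbb P(\mathcal A\setminus\mathcal K)\to0$, uniformly in $d$, $\Sigma$ and the frame. Fix $\gamma$ so that $\mathcal K\cap\{q\le2\}$ and $\mathcal K\cap\{q\ge4\}$ both have probability at least $c$.

A standard Gaussian conditioned on a convex set satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). In particular, for Lipschitz $\phi$,

$$\mathbb E\big[|\phi-\operatorname{med}\phi|\ \big|\ \mathcal K\big]\le\sqrt{\pi/2}\ \mathbb E\big[\|\nabla\phi\|\ \big|\ \mathcal K\big].$$

Take $\phi$ to be $q$ clipped to $\mathcal I$. The left side is at least $c|\mathcal I|$. On $\mathcal K$ we have $\|\nabla q\|\le2/\gamma$, so the right side is at most $C\,\mathbb P(q\in\mathcal I\mid\mathcal K)$. Since $\mathbb P(\mathcal K)\ge c$, the lemma follows. ∎

## B Proof of Theorem 2

Let $u=x_0-x^*$ and $u_i=\langle a_i,u\rangle$. Then $\sum_iu_i^2=n\mu$ and $\sum_iu_ia_i=n\mu u$. Let $y_t$ be the error after $t$ steps. By (3), $\|y_t\|\le1$.

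**(a)** With $r=\langle a_i,y\rangle$, a step on $i$ changes $\|y-u\|^2$ by

$$-2\alpha r(r-u_i)+\alpha\omega_ir^2\le\alpha(2ru_i-\varepsilon r^2)\le\alpha u_i^2/\varepsilon .$$

Summing over $K$ epochs gives $\|y_{nK}-u\|^2\le2nK/(\varepsilon\kappa)$.

**(b)** A step changes $\langle u,y\rangle$ by at most $\alpha\sqrt L\,|u_i|$. So an epoch changes it by at most $\alpha n\sqrt{L\mu}\le2n/\sqrt\kappa$.

For the second claim, write the step on $i$ as $-\xi_ia_i$. Over any $k$ consecutive steps of an epoch, $\|\sum\xi_ia_i\|\le2$, and hence $\sum\xi_i^2\le16$. By Cauchy–Schwarz, an epoch changes $\langle u,y\rangle$ by at most $4\sqrt{\lceil n/k\rceil n\mu}$.

**(c)** Consider one epoch in uniformly random order, and put $\pi_t=1-\langle u,y_t\rangle$. Then $\|y_t-u\|^2\le2\pi_t$.

Let $m_t$ be the average of $u_ia_i$ over the $n-t$ unused indices. It has mean $\mu u$, and $\mathbb E\|m_t-\mu u\|^2\le L\mu/(n-t)$. Therefore

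$$\mathbb E[\pi_{t+1}-\pi_t]=\alpha\mu\,\mathbb E\langle u,y_t\rangle+\alpha\,\mathbb E\langle m_t-\mu u,\ y_t-u\rangle\le\alpha\mu+\alpha\sqrt{\frac{2L\mu\,\mathbb E\pi_t}{n-t}} .$$

Summing over $t$, the number $\pi^*=\max_t\mathbb E\pi_t$ satisfies $\pi^*\le2n/\kappa+4\sqrt{2n\pi^*/\kappa}$. Hence $\pi^*\le36n/\kappa$.

The expected epoch matrix $P$ is symmetric, with spectrum in $[-1,1]$. On that interval $1-\lambda^K\le K(1-\lambda)$. So $\mathbb E\langle u,y_{nK}\rangle=u^\top P^Ku\ge1-36nK/\kappa$.

For FlipFlop, two epochs act by $G^\top G$, where $G$ is the matrix of the first one. We have $\mathbb E[1-u^\top G^\top Gu]\le2\pi^*$. Apply the same spectral inequality with exponent $K/2$, to $G^\top G$ for Single Shuffle and to $\mathbb E\,G^\top G$ for Random Reshuffle. ∎

## C Proof of Theorem 3

We follow $m$ errors at once, as the columns of a matrix $Y\in\mathbb R^{d\times m}$. To treat both parts together, set

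$$(d',\chi)=\Big(n,\ \frac{s\sqrt n}{1+2\sqrt{\log n}}\Big)\ \text{ in part (a)},\qquad (d',\chi)=(d,1)\ \text{ in part (b)}.$$

Let $\varepsilon=2-\alpha=\sqrt{d'/\kappa}\le1$, $\ell=\log_2(2\kappa)$ and $A=nH$. Note that $\chi^2\le d'$ and $d\le d'$.

For a run of steps, let $Q$ be the sum of $\|Y^\top a_i\|^2$, evaluated just before each step. By (3), the run decreases $\|Y\|^2$ by $\alpha\varepsilon Q\ge\varepsilon Q$. We will prove the following.

**Claim.** *From any $Y_0$ with $\|Y_0\|=1$, there is a run of $k\ge1$ complete epochs with*

$$Q\ge\frac{c\chi^2k}{\ell^2d'm}.$$

The theorem follows from the claim. Such a run multiplies $\|Y\|^2$ by at most $1-k/(m\Lambda)$, which also forces $k\le m\Lambda$. The error never increases, so concatenating runs gives $\|Y_K\|^2\le e^{1-K/(m\Lambda)}\|Y_0\|^2$ for all $K$. The two statements of the theorem are the cases $m=1$, and $m=d$ with initial matrix $I$.

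### C.1 Large eigenvalues

**Lemma 2.** *From any $Y$, some single epoch has $Q\ge\frac14\langle Y,A(A+I)^{-1}Y\rangle$.*

*Proof.* Put $r_i=Y^\top a_i$. For $S\subseteq[n]$, define

$$\Psi_S(Y)=\max_{(z_i)_{i\in S}}\Big[\sum_{i\in S}\big(2\langle z_i,r_i\rangle-\|z_i\|^2\big)-\|Z\|^2\Big],\qquad Z=\sum_{i\in S}a_iz_i^\top,$$

where $z_i\in\mathbb R^m$. Then $\Psi_\emptyset=0$ and $\Psi_{[n]}(Y)=\langle Y,A(A+I)^{-1}Y\rangle$.

The maximizer satisfies $r_i-z_i=Z^\top a_i$, so $\sum_{i\in S}\langle z_i,r_i-z_i\rangle=\|Z\|^2\ge0$. Choose $i\in S$ with $\langle z_i,r_i\rangle\ge\|z_i\|^2$. Using the remaining $z_j$ as a candidate for $S\setminus\{i\}$ and expanding, we get

$$\Psi_{S\setminus\{i\}}(B_iY)\ge\Psi_S(Y)-2\alpha\|r_i\|^2+4\alpha\langle z_i,r_i\rangle-2\|z_i\|^2\ge\Psi_S(Y)-4\|r_i\|^2 .$$

Start from $S=[n]$, repeat until $S$ is empty, and sum. ∎

If $\langle Y_0,A(A+I)^{-1}Y_0\rangle\ge1/4$, Lemma 2 proves the claim. Otherwise, at least half of $\|Y_0\|^2$ lies on eigenvalues of $A$ in $[n/\kappa,1)$. At most $\ell$ intervals $[\beta^2,4\beta^2)$, with $\beta\in\{\frac12,\frac14,\dots\}$, cover this range. Let $U$ be the normalized spectral projection of $Y_0$ on the interval that carries the most mass. Then $\|U\|=1$ and

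$$\langle Y_0,U\rangle\ge(2\ell)^{-1/2},\qquad \langle U,AU\rangle\le4\beta^2,\qquad \langle U,A^{-1}U\rangle\le\beta^{-2},\qquad 4\beta^2\ge n/\kappa. \tag{11}$$

### C.2 A flow on the subsets of $[n]$

A set $S$ will represent the indices not yet used in the current epoch. For $i\in S$, the edge $e=(S,i)$ lies *below* $S$ and *above* $S\setminus\{i\}$, and we write $a_e=a_i$. Complementation acts on sets, and hence on edges.

We will choose a positive probability distribution $h$ on sets, vectors $x_e\in\mathbb R^m$ and numbers $J_e\ge0$. All three will be invariant under complementation, and will satisfy

$$\sum_{e\text{ above or below }S}a_ex_e^\top=h(S)\,U\qquad\text{for every }S. \tag{12}$$

Given these, define for $\Xi\in\mathbb R^{d\times m}$

$$g_e=a_e^\top\Xi x_e,\qquad w_e=\max(J_e,|g_e|),\qquad D_S=\sum_{e\text{ above }S}w_e-\sum_{e\text{ below }S}w_e .$$

By invariance, $D_{S^c}=-D_S$. Let $\|\cdot\|_{L^2}$ refer to a standard Gaussian $\Xi$, and put

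$$\Gamma=\sum_S\|(D_S)_+\|_{L^2}+\frac1n\sum_e\|w_e\|_{L^2}.$$

**Lemma 3.** *The choice can be made so that $\Gamma\le2/(\beta\chi)$.*

*Proof for part (b).* Put $x_i=U^\top A^{-1}a_i$. Then $\sum_ia_ix_i^\top=U$ and $\sum_i\|x_i\|^2\le\beta^{-2}$. Take $h=2^{-n}$, $x_{(S,i)}=2^{-n}x_i$ and $J_e=0$, so that (12) holds.

For uniform $S$, the variable $2^nD_S$ is the sum of the numbers $|a_i^\top\Xi x_i|$ with independent random signs. By Jensen's inequality, the first term of $\Gamma$ is at most $1/\beta$. The second term equals $\frac1{2n}\sum_i\|x_i\|\le1/\beta$.

*Proof for part (a).* Call $T$ *good* if it satisfies the inequality in Assumption 4. Applying that inequality to each column of a matrix $V$ and using Minkowski's inequality gives

$$\sum_{i\in T}\|V^\top a_i\|\ge s\sqrt n\,\langle V,AV\rangle^{1/2}.$$

By duality and (11), we can write $U=\sum_{i\in T}a_i\,x_i(T)^\top$ with $\|x_i(T)\|\le X:=1/(\beta s\sqrt n)$. Set $x_i(T)=0$ for $i\notin T$.

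Draw $T$ uniformly among the good sets, and $t$ uniformly in $[0,1]$. Let $h_{T,t}$ be the law of a random set that contains each $i\in T$ with probability $1/2$ and each $i\notin T$ with probability $t$, independently. Define

$$h(S)=\mathbb E\,h_{T,t}(S),\qquad x_{(S,i)}=\mathbb E\big[h_{T,t}(S)\,x_i(T)\big].$$

For $i\in T$, the function $h_{T,t}$ takes the same value at both ends of the edge $(S,i)$. This gives (12). The substitution $t\mapsto1-t$ gives invariance under complementation.

Averaging over all $T$ instead of the good ones costs a factor of at most $2$. Substituting $p=\frac14+\frac t2$, we obtain

$$\|x_{(S,i)}\|\le X\int_{1/4}^{3/4}p^{|S|-1}(1-p)^{n-|S|}\,dp\le X\pi_{(S,i)},\qquad \pi_{(S,i)}:=\frac{(|S|-1)!\,(n-|S|)!}{n!}.$$

Here $\pi_e$ is the probability that a uniformly random permutation passes through $e$. So $\pi$ is a unit flow from $[n]$ to $\emptyset$, it is invariant under complementation, and $\sum_e\pi_e=n$.

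Take $J_e=RX\pi_e$ with $R=2\sqrt{\log n}$. A standard normal $\xi$ has $\|(|\xi|-R)_+\|_{L^2}\le e^{-R^2/4}=1/n$. Hence $\|w_e-J_e\|_{L^2}\le X\pi_e/n$.

The flow $J$ has positive net inflow only at $\emptyset$, where it equals $RX$. So each of the two terms of $\Gamma$ is at most $(R+1)X=1/(\beta\chi)$. ∎

### C.3 A stationary process

Let $R_i=I-2a_ia_i^\top$. Consider the Markov process $(\Xi,S)$ in which $\Xi$ moves with velocity $U$ between jumps. The jumps are:

- a *move* to $(R_i\Xi,\ S\setminus\{i\})$, at rate $(w_e+g_e)/h(S)$, for each edge $e=(S,i)$;
- a *switch* to $(\Xi,S^c)$, at rate $(D_S)_+/h(S)$.

Since $\|\Xi(t)\|\le\|\Xi(0)\|+t$, the rates are bounded along each path on finite time intervals. So the process does not explode.

**Lemma 4.** *Let $\varphi$ be the standard Gaussian density. The law $\varphi(\Xi)h(S)$ is stationary.*

*Proof.* Call the numerator of a jump rate its *weight*. The reflection belonging to $e$ negates $g_e$ and preserves $w_e$. So the total weights of the jumps leaving and entering $(\Xi,S)$ are

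$$\mathrm{out}=\sum_{e\text{ below }S}(w_e+g_e)+(D_S)_+,\qquad \mathrm{in}=\sum_{e\text{ above }S}(w_e-g_e)+(-D_S)_+ .$$

By (12), $\mathrm{out}-\mathrm{in}=h(S)\langle U,\Xi\rangle$. Hence $\frac d{dt}\log\varphi(\Xi)=(\mathrm{in}-\mathrm{out})/h$ between jumps. The jumps themselves preserve $\varphi$.

Consider a path on $[0,t]$ that visits $S_0,\dots,S_k$ through jumps of weights $F_1,\dots,F_k$. Its density is

$$\varphi(\Xi(0))h(S_0)\prod_{j}\frac{F_j}{h(S_{j-1})}\,e^{-\int\mathrm{out}/h}=\varphi(\Xi(t))h(S_k)\prod_{j}\frac{F_j}{h(S_j)}\,e^{-\int\mathrm{in}/h}.$$

For fixed jump times and types, $\Xi(0)\mapsto\Xi(t)$ is an isometry, so we may change variables to the endpoint. On the right, the factor after $\varphi(\Xi(t))h(S_k)$ is the path density of a process that starts at the endpoint, has velocity $-U$, and follows incoming jumps backwards. That process does not explode either, so the factor integrates to $1$. ∎

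### C.4 From the process to permutations

Run the stationary process up to time $\tau=16\sqrt{2\ell d'm}$, and convert its path into epochs as follows.

1. Begin the first epoch with the indices outside $S(0)$.
2. At a move along $(S,i)$, take a step on $i$.
3. At a switch from $S$, finish the epoch with the elements of $S$ in increasing order. Begin the next epoch with the same elements in decreasing order.
4. At time $\tau$, finish the epoch with the elements of $S(\tau)$.

The set $S$ is always the set of unused indices, so every epoch is a permutation. The number of epochs $k$ is one more than the number of switches.

The reflections of the steps in item 3 multiply to the identity. We may therefore regard $\Xi$ as being reflected at every step in items 2 and 3. Let $Z$ be the sum of $\|\Xi^\top a_i\|^2$ over those steps.

Put $k_*=\tau/(\beta\chi)\ge1$. By Lemmas 3 and 4, the expected number of switches is at most $\tau\Gamma\le2k_*$.

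A move contributes one term to $Z$, and a switch contributes at most $2n$. Each term has the form $\|\Xi^\top v\|^2$, where $\Xi$ is the value before the jump and $v$ is a unit vector determined by $S$ and the jump. Such a term has $L^2$ norm at most $\sqrt3\,m$. Using stationarity, Cauchy–Schwarz and $w_e+g_e\le2w_e$,

$$\mathbb EZ\le2\sqrt3\,nm\,\tau\Gamma\le7nmk_* .$$

By Markov's inequality, each of the following bounds fails with probability at most $1/4$. We fix a path on which all three hold:

$$k\le9k_*,\qquad Z\le28nmk_*,\qquad \|\Xi(0)\|+\|\Xi(\tau)\|\le8\sqrt{dm}. \tag{13}$$

Now run SGD from $Y_0$ with these permutations, and let $Y(t)$ be the error at time $t$ of the process. Since $R_iB_i=I-\varepsilon a_ia_i^\top$,

$$\langle Y(\tau),\Xi(\tau)\rangle-\langle Y(0),\Xi(0)\rangle=\int_0^\tau\langle Y(t),U\rangle\,dt-\varepsilon\sum\langle Y^\top a_i,\ \Xi^\top a_i\rangle ,$$

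where the sum runs over the steps in items 2 and 3. The left side is at most $8\sqrt{dm}\le\tau/(2\sqrt{2\ell})$, and the sum is at most $\sqrt{QZ}$.

Each index is used $k$ times in the whole run. So Cauchy–Schwarz and (11) give

$$\langle Y(t),U\rangle\ge\langle Y_0,U\rangle-\alpha\sqrt{Qk\langle U,AU\rangle}\ge(2\ell)^{-1/2}-4\beta\sqrt{kQ}.$$

Combining these bounds and dividing by $\tau$,

$$\frac1{2\sqrt{2\ell}}\le\sqrt Q\,\Big(4\beta\sqrt k+\frac{\varepsilon\sqrt Z}\tau\Big).$$

By (11), (13) and $\varepsilon^2\kappa=d'$,

$$4\beta\sqrt k\le\frac{12\tau}{\chi\sqrt{k_*}},\qquad \frac{\varepsilon^2Z}{\tau^2}\le\frac{28\varepsilon^2nm}{\beta^2\chi^2k_*}\le\frac{112\,d'm}{\chi^2k_*}\le\frac{\tau^2}{\chi^2k_*}.$$

Therefore

$$Q\ge\frac{\chi^2k_*}{8\cdot13^2\,\ell\tau^2}\ge\frac{c\chi^2k}{\ell^2d'm}.$$

This proves the claim, and with it Theorem 3. ∎
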